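# Sample complexity of sequential SoS transport maps in α-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential transport methods represent a density by composing $L$ Knothe–Rosenblatt maps, each built from a Sum-of-Squares (SoS) density of small degree. We ask how many samples are needed to learn such a density, for fixed dimension $d$ and fixed degree. The answer depends on the $\alpha$-divergence that measures the error. For $0<\alpha<1$, it is linear in $L$ up to logarithms, although the degree of the composed map is exponential in $L$. For the Kullback–Leibler divergence, it remains nearly linear when $d=1$ but is exactly quadratic when $d\ge2$. For $\alpha>1$, it is exponential. The upper bounds allow layers that vanish or are arbitrarily ill-conditioned, and the lower bounds use quadratic SoS densities only. We also obtain an oracle inequality for arbitrary targets, and show that these compositions do not share the doubled approximation rates of very deep neural networks.

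## 1 Introduction

Measure transport describes a target density as the pushforward of a simple reference density $\rho_{\rm ref}$. Sequential methods [1, 2] build the map one layer at a time, and produce densities of the form

$$\pi=(\mathcal Q_1\circ\dots\circ\mathcal Q_L)_\sharp\rho_{\rm ref}.\tag{1}$$

In the method of Zanger, Zahm, Cui and Schreiber [1], each $\mathcal Q_\ell$ is the Knothe–Rosenblatt (KR) map of an SoS density of small degree, fitted by minimizing an $\alpha$-divergence. Their analysis concerns the approximation error as $L$ grows. When only data are available, they control overfitting by cross validation. This raises a question: *how many samples does a density of the form (1) require, and does the answer depend on $\alpha$?*

The statistical theory of triangular maps [3, 4] treats classes with uniformly bounded derivatives. The derivatives of (1) can be exponentially large in $L$, so general capacity bounds are more relevant. The model has $\mathcal O(L)$ parameters, and discretizing them takes $\mathcal O(L)$ bits each. This gives a sample complexity of order $L^2$, as does the Goldberg–Jerrum bound [5] on the Vapnik–Chervonenkis (VC) dimension. For narrow neural networks of depth $L$, the quadratic VC bound is attained [6, 7]. We know of no better upper bound for (1), and of no lower bound in terms of $L$.

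We determine the number of samples needed for a fixed small error. Up to logarithmic factors in the linear entries, it is as follows.

| | $0<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| $d=1$ | $L$ | $L$ | $e^{\Theta(L)}$ |
| $d\ge2$ | $L$ | $L^2$ | $e^{\Theta(L)}$ |

The first contribution is the nearly linear upper bound. For $d\geq2$, the Hellinger metric entropy of the model really is of order $L^2$ (Remark 2). We therefore count the behaviours of the model on a finite sample. Because all layers share one variable ordering, (1) can be evaluated accurately in few parallel rounds, and this limits the count. The link between parallel time and VC dimension appears in [8]. Our evaluation combines tables of trajectories, an idea of Nievergelt [9], with Newton's method on whole trajectories [10]. The fast convergence guarantees in [11] for the latter need a negative Lyapunov exponent, which we replace by monotonicity.

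The second contribution is the analysis of the Kullback–Leibler (KL) divergence, the loss used in [1] for learning from data. On the line, a cross-ratio inequality bounds the total log-height of all the spikes of (1) by $\mathcal O(L)$. In the plane, one ridge of width $e^{-cL}$ can follow a curve with $cL$ free parameters. This forces a risk of order $L^2/N$ on every estimator based on $N$ samples.

The third contribution is a construction from quadratic SoS layers that yields all the lower bounds in the table.

Section 2 defines the model and states the main theorem. Section 3 contains the counting argument. Sections 4 and 5 prove the upper and lower bounds. The longer proofs are in Appendix A.

## 2 Sequential SoS densities and α-divergences

Let $\rho_{\rm ref}$ be uniform on $[0,1]^d$. Fix $p\ge1$ and an orthonormal basis $\Phi$ of the polynomials of total degree at most $p$. An *SoS density* is a function $q=\Phi^\top A\Phi$ with $A\succeq0$ and $\operatorname{trace}A=1$. Write $q_{\le i}$ for its marginal in the first $i$ variables, with $q_{\le0}=1$. The inverse of its KR map is

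$$\mathcal S_q(x)_i=\frac{\int_0^{x_i}q_{\le i}(x_{<i},t)\,dt}{q_{\le i-1}(x_{<i})},\qquad 1\le i\le d .$$

We call $\mathcal S_q$ a *layer*. Since $\det\nabla\mathcal S_q=q$, the density (1) is

$$\pi(x)=\prod_{\ell=1}^L q_\ell(y^{\ell-1}),\qquad y^0=x,\quad y^\ell=\mathcal S_{q_\ell}(y^{\ell-1}),\tag{2}$$

where $\pi(x)=0$ as soon as a factor vanishes. Let $\mathcal P_L$ be the set of these densities. The identity is a layer, so $\mathcal P_L\subset\mathcal P_{L+1}$.

For $\alpha>0$, the $\alpha$-divergence is $D_\alpha(\pi\|\rho)=\int\phi_\alpha(\pi/\rho)\rho$, where

$$\phi_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)}\quad(\alpha\neq1),\qquad \phi_1(t)=t\log t-t+1 .$$

It is invariant under changes of variables, so our results also hold for the transformed Legendre bases that [1] uses on $\mathbb R^d$.

Constants $c,C>0$ depend only on $d,p,\alpha$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $|\cdot|$ for the maximum norm on vectors. Let $D_{\rm H}^2(\pi,\rho)=\frac12\int(\sqrt\pi-\sqrt\rho)^2$. Comparing $\phi_\alpha(t)$ with $(\sqrt t-1)^2$ gives

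$$D_\alpha\ge cD_{\rm H}^2\quad(\alpha>0),\qquad D_\alpha\le CD_{\rm H}^2\quad(0<\alpha<1).\tag{3}$$

The minimax risk is

$$R_\alpha(N,L)=\inf_{\widehat\pi}\sup_{\pi\in\mathcal P_L}\mathbb E\,D_\alpha(\pi\|\widehat\pi).$$

Here $\widehat\pi$ is any probability density computed from $N$ independent samples of $\pi$. It need not belong to $\mathcal P_L$.

**Theorem 1.** *Let $d,p\ge1$ and $\alpha>0$. The following holds for $L\ge C$ and $L\le N\le e^{cL}$.*

1. *If $0<\alpha<1$, then $cL/N\le R_\alpha(N,L)\le CL\log^5N/N$.*
2. *If $d=1$, then $cL/N\le R_1(N,L)\le CL\log^6N/N$.*
3. *If $d\ge2$, then $cL^2/N\le R_1(N,L)\le CL^2/N$.*
4. *If $\alpha>1$, then $R_\alpha(N,L)\ge e^{cL}$.*

*Moreover, if $\alpha>1$ and $N\ge e^{CL}$, then $R_\alpha(N,L)\le e^{-L}$.*

A layer is badly conditioned near the zeros of $q$. The density (2) is nevertheless Lipschitz, as we show in Appendix A.1.

**Proposition 2.** *There is $C_0\geq2$ such that densities $\pi,\widetilde\pi\in\mathcal P_L$ built from $(q_\ell)$ and $(\widetilde q_\ell)$ satisfy $\pi\le C_0^L$ and*

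$$|\pi(x)-\widetilde\pi(\widetilde x)|\le C_0^L\Big(|x-\widetilde x|+\max_\ell\|q_\ell-\widetilde q_\ell\|_\infty\Big).$$

## 3 Counting sequential SoS densities on a sample

### 3.1 Evaluation in few rounds

**Definition.** A *round* of size $S$ transforms a list of at most $S$ real numbers into another such list. It first finds the signs, in $\{-,0,+\}$, of at most $S$ fixed polynomials of degree at most $S$ in the entries. The new entries are rational functions of degree at most $S$ in the old ones, chosen according to these signs. A *scheme* is a sequence of rounds that never divides by zero on its admissible inputs.

One round can clip numbers to $[0,1]$, divide when the denominator is nonzero, or select from several candidates the one that minimizes a polynomial. Running schemes in parallel adds their sizes.

**Lemma 3.** *Consider a scheme with $r$ rounds of size $S\ge2$, whose inputs are affine functions of $\theta\in\mathbb R^P$. As $\theta$ varies, at most $S^{CPr^2}$ sequences of signs occur.*

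*Proof.* Fix the signs of the first $k$ rounds. By induction, after clearing denominators, the entries are fixed rational functions of $\theta$ of degree at most $S^{2k}$. The next signs are then those of at most $S$ polynomials in $\theta$ of degree at most $2S^{2k+2}$. By Warren's bound, in the form used in [5], $m$ polynomials of degree at most $D$ in $P$ variables have at most $(CmD)^P$ sign patterns. Multiply these bounds over $k<r$. ∎

Direct evaluation of (2) takes $r\asymp L$ rounds. The next proposition, proved in Appendix A.2, needs far fewer.

**Proposition 4.** *Let $L\geq1$ and $B\ge2$ be integers. There is a scheme with at most $C\log^2(LB)$ rounds of size $(LB)^C$ with the following property. Its input is a point $y_0\in[0,1]$ and the coefficients of polynomials $f_1,\dots,f_L$ of degree at most $2p+1$, which fix $0$ and $1$ and satisfy $f_\ell'\ge2^{-B}$ on $[0,1]$. Its output is $y_1,\dots,y_L\in[0,1]$ such that $|f_\ell(y_{\ell-1})-y_\ell|\le2^{-B}$ for all $\ell$.*

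### 3.2 Covering numbers

For a density $\pi$, put $\pi^+=(\pi+1/N)/(1+1/N)$.

**Theorem 5.** *Let $N\ge\max(L,2)$ and $x^1,\dots,x^{2N}\in[0,1]^d$. Then $\mathcal P_L$ can be split into at most $\exp(CL\log^5N)$ classes, on each of which every $\log\pi^+(x^k)$ varies by at most $C/N$.*

*Proof.* Replace each $q_\ell$ by $(1-\eta)q_\ell+\eta$, where $\eta=cN^{-2}C_0^{-L}$. By Proposition 2, this changes $\pi$ by at most $N^{-2}$. The new layers $\mathcal S_\ell$ are $C/\eta$-Lipschitz, and $\partial_i\mathcal S_{\ell,i}\ge c\eta$.

Fix a point $x$ and an integer $B=CN^2$. We compute points $\widetilde y^0=x,\widetilde y^1,\dots,\widetilde y^L$ one coordinate at a time. Suppose that the coordinates below $i$ are known for all $\ell$. One round gives the coefficients of all the polynomials

$$f_\ell=\mathcal S_{\ell,i}(\widetilde y^{\,\ell-1}_{<i},\,\cdot\,),$$

and Proposition 4 then gives coordinate $i$ for all $\ell$. This step uses the common ordering of the layers.

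In the end $|\mathcal S_\ell(\widetilde y^{\ell-1})-\widetilde y^\ell|\le2^{-B}$. Thus $\widetilde y$ is within $(C/\eta)^L2^{-B}$ of the exact trajectory. Since $L\log(1/\eta)\le CN^2$, a large enough constant in $B$ ensures that

$$\widetilde\pi(x):=\prod_\ell q_\ell(\widetilde y^{\ell-1})$$

is within $2N^{-2}$ of the original value $\pi(x)$. Hence $\log(\widetilde\pi(x)+1/N)$ is within $2/N$ of $\log(\pi(x)+1/N)$. A last round compares $\widetilde\pi(x)+1/N$ with the numbers $e^{j/N}$, for integers $|j|\le CN^2$.

Run this in parallel for the $2N$ points. The resulting scheme has $C\log^2N$ rounds of size $N^C$, and its parameters are the $P\le CL$ coefficients of the $q_\ell$. Its signs determine every $\log\pi^+(x^k)$ to within $C/N$. Lemma 3 concludes the proof. ∎

## 4 Density estimation from data

### 4.1 The case $0<\alpha<1$

By (3), the next theorem contains the upper bound in Theorem 1(1).

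**Theorem 6.** *For $N\ge\max(L,2)$ there is an estimator $\widehat\pi\in\mathcal P_L$ such that, for every density $\pi$ on $[0,1]^d$,*

$$\mathbb E\,D_{\rm H}^2(\pi,\widehat\pi)\le C\inf_{\rho\in\mathcal P_L}D_{\rm H}^2(\pi,\rho)+\frac{CL\log^5N}{N}.$$

*Proof.* We use the $\rho$-estimator of Baraud and Birgé [12]. Write $\mathbb P$ and $\mathbb P_N$ for the true and empirical means. For $\rho,\rho'\in\mathcal P_L$, let

$$g_{\rho,\rho'}=\frac{\sqrt{\rho'^+}-\sqrt{\rho^+}}{\sqrt{\rho'^+}+\sqrt{\rho^+}}=\tanh\Big(\frac14\log\frac{\rho'^+}{\rho^+}\Big),\qquad E(\rho)=D_{\rm H}^2(\pi,\rho^+).$$

Proposition 3 of [12] states that

$$\mathbb Pg_{\rho,\rho'}\le4E(\rho)-\tfrac38E(\rho'),\qquad \mathbb Pg_{\rho,\rho'}^2\le3\sqrt2\,\big(E(\rho)+E(\rho')\big).$$

Let $\kappa=1/24$ and $U=\sup_g[(\mathbb P_N-\mathbb P)g-\kappa\mathbb Pg^2]$, where $g$ ranges over all $g_{\rho,\rho'}$. Then, simultaneously for all pairs,

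$$\mathbb P_Ng_{\rho,\rho'}\le5E(\rho)-\tfrac3{16}E(\rho')+U.\tag{4}$$

Choose $\widehat\pi$ to minimize $\Upsilon(\rho)=\sup_{\rho'}\mathbb P_Ng_{\rho,\rho'}$ to within $1/N$. The choice can be made measurably in a countable uniformly dense subset of $\mathcal P_L$. Since $g_{\rho,\rho'}=-g_{\rho',\rho}$, two applications of (4) give, for every $\rho$,

$$\tfrac3{16}E(\widehat\pi)-5E(\rho)-U\le\Upsilon(\widehat\pi)\le\Upsilon(\rho)+\tfrac1N\le5E(\rho)+U+\tfrac1N .$$

As $D_{\rm H}^2(\rho,\rho^+)\le1/N$, it remains to bound $\mathbb EU$.

We use offset symmetrization [13]. With $G=g+\kappa g^2/2$, the expression defining $U$ equals $(\mathbb P_N-\mathbb P)G-\frac\kappa2(\mathbb P_N+\mathbb P)g^2$. Introducing a second sample $(X_i')$ and independent signs $\varepsilon_i$ gives $N\,\mathbb EU\le\mathbb E\sup_gY_g$, where

$$Y_g=\sum_{i=1}^N\Big[\varepsilon_i\big(G(X_i)-G(X_i')\big)-\frac\kappa2\big(g(X_i)^2+g(X_i')^2\big)\Big].$$

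Since $|G|\le2|g|$, we have $\mathbb E_\varepsilon e^{\kappa Y_g/8}\le1$. Given the $2N$ points, Theorem 5 replaces the supremum by a maximum over $\exp(CL\log^5N)$ functions, with additive error $C$. Jensen's inequality now gives $N\,\mathbb EU\le CL\log^5N$. ∎

**Remark 1 (Choosing the depth without a validation set).** Inequality (4) is uniform over $\mathcal P_L$. The proof therefore applies when both optimizations are restricted to a list of candidates fitted on the same data, such as the iterates of a sequential method. The selected candidate satisfies the same bound relative to the best member of the list.

Very deep ReLU networks with $\mathcal O(L)$ parameters approximate $C^s$ functions with squared error $L^{-4s/d}$, up to logarithms [14]. The classical rate is $L^{-2s/d}$. Sequential SoS densities cannot improve on the classical exponent.

**Corollary 7.** *Let $s,\alpha>0$ and $L\geq2$. There is a density $\pi$ with $\|\pi-1\|_{C^s}\le1/2$ such that*

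$$\inf_{\rho\in\mathcal P_L}D_\alpha(\pi\|\rho)\ge c_s\,(L\log^5L)^{-2s/d}.$$

*Proof.* The minimax $D_{\rm H}^2$ risk over this Hölder ball is at least $c_sN^{-2s/(2s+d)}$ [15]. Take $N=\lceil(C_sL\log^5L)^{(2s+d)/d}\rceil$, with $C_s$ so large that the last term of Theorem 6 is at most half of this risk. The approximation term must supply the other half. Apply (3). ∎

### 4.2 The case $\alpha=1$

For a finite family $\mathcal G$ of densities, the progressive mixture estimator [15] satisfies

$$\mathbb ED_1(\pi\|\widehat\pi)\le\min_{\rho\in\mathcal G}D_1(\pi\|\rho)+\frac{\log|\mathcal G|}{N+1}.$$

By Proposition 2, $\mathcal P_L$ has a uniform $1/N$-net with at most $\exp(CL(L+\log N))$ elements. If $\|\pi-\rho\|_\infty\le1/N$, then $\pi\le(1+1/N)\rho^+$, so $D_1(\pi\|\rho^+)\le1/N$. Hence $R_1\le CL(L+\log N)/N$, which gives the upper bound in Theorem 1(3).

The improvement for $d=1$ comes from the following inequality. Its proof, in Appendix A.3, uses cross-ratio distortion, a standard tool of one-dimensional dynamics [16].

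**Proposition 8.** *Let $d=1$ and $\pi\in\mathcal P_L$. Given two or more distinct points $x_i\in[0,1]$, let $\delta_i$ be the distance from $x_i$ to the nearest other point. Then*

$$\sum_i\log_+\big(\pi(x_i)\delta_i\big)\le CL .$$

Let $\delta(x)$ be the distance from $x$ to the sample. Let $\nu$ be the density proportional to $1/\max(C_0^{-L},\delta(x))$. Its normalizing constant is at most $CNL\le CN^2$. With $\widehat\pi$ from Theorem 6, put $\widetilde\pi=(1-1/N)\widehat\pi+\nu/N$. Then

$$\pi/\widetilde\pi\le \Lambda\max(1,\pi\delta),\qquad \Lambda=CN^3 .$$

For $\Lambda\ge4$ we have $\phi_1(t)\le C(\log \Lambda)(\sqrt t-1)^2+t\log_+(t/\Lambda)$, as one checks separately for $t\le \Lambda$ and $t>\Lambda$. Therefore

$$D_1(\pi\|\widetilde\pi)\le C\log N\Big(D_{\rm H}^2(\pi,\widehat\pi)+\frac1N\Big)+\int\pi\log_+(\pi\delta).$$

The integral is an expectation over an additional sample. By exchangeability of the $N+1$ samples and Proposition 8, its mean is at most $CL/(N+1)$. This proves the upper bound in Theorem 1(2).

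### 4.3 The case $\alpha>1$

Let $\widehat\pi$ be the histogram with $m=\lceil N^{1/(4d)}\rceil$ bins per axis, and put $\gamma=C_0^L/m+m^dN^{-3/8}$. Assume $N\ge e^{CL}$, so that $\gamma\le1$. By Proposition 2 and Hoeffding's inequality, $\|\pi-\widehat\pi\|_\infty\le\gamma$ outside an event of probability at most $2m^de^{-2N^{1/4}}$.

Set $\widetilde\pi=(\widehat\pi+\gamma)/(1+\gamma)$. Then $\pi/\widetilde\pi\le1+\gamma$ outside that event, and $\pi/\widetilde\pi\le2m$ always. Since

$$D_\alpha(\pi\|\widetilde\pi)=\frac{\int\pi^\alpha\widetilde\pi^{1-\alpha}-1}{\alpha(\alpha-1)},\tag{5}$$

the risk is at most $C\gamma+Cm^{d+\alpha-1}e^{-2N^{1/4}}\le e^{-L}$. This is the last claim of Theorem 1.

## 5 Lower bounds using quadratic SoS densities

A quadratic polynomial that is nonnegative on $\mathbb R^d$ is a sum of squares of affine functions. The layers below are therefore available for every $p\ge1$. We work in dimension one or two. The bounds hold for randomized estimators, so they extend to larger $d$ by adding independent uniform coordinates and using the data processing inequality.

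### 5.1 Elementary layers

On the line, the density (2) is the derivative of the composition of the layers. Put $V(u)=u(1-u)^2$. We call the following layers *elementary*:

$$f_a(u)=u+aV(u)\quad(\tfrac12\le a\le\tfrac54),\qquad s_a(u)=u-au^2(1-u)\quad(0\le a\le1),$$

$$b(u)=\frac{(1+u)^3-1}{7},\qquad b_*(u)=1-b(1-u).$$

Their derivatives are nonnegative on $\mathbb R$ and bounded away from zero on $[0,1]$. Powers of maps denote iterates.

The maps $f_a$ behave like translations in the coordinate

$$t=\tau(u)=\log\frac u{1-u}+\frac1{1-u},\qquad \tau'=\frac1V .$$

Note that $u\le e^t$ and $1-u\asymp1/(1+t_+)$. Write $\overline F=\tau\circ F\circ\tau^{-1}$. Then $\overline{f_a}(t)=t+\Delta_a(u)$, where

$$\Delta_a(u)=\log\frac{1+a(1-u)^2}{1-au(1-u)}+\frac{au}{1-au(1-u)}$$

is smooth and positive on $[0,1]$, with

$$\Delta_a(0)=\log(1+a),\qquad\Delta_a(1)=a.\tag{6}$$

**Lemma 9.** *Every composition $F$ of $k$ maps $f_a$, with possibly different values of $a$, satisfies*

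$$\overline F(t)-t\asymp k,\qquad|\log\overline F'(t)|\le\frac C{1+t_+},\qquad|(\log\overline F')'|\le C .$$

*Proof.* The first claim follows from $\Delta_a\asymp1$. The derivative $\overline{f_a}'=1+\Delta_a'V$ is positive and smooth as a function of $u\in[0,1]$. Hence $\log\overline{f_a}'$ and its $t$-derivative are $\mathcal O(V(u))$. Along an orbit, $\sum_jV(u_j)\le2\sum_j(u_{j+1}-u_j)\le2(1-u_0)$. The chain rule gives the second claim, and then the third. ∎

**Lemma 10.** *There is $\xi\in(0,1)$ such that, for all small $\delta>0$, some composition $Z_\delta$ of at most $C\log(1/\delta)$ elementary layers maps $[\xi-\delta,\xi+\delta]$ onto an interval containing $[\delta,1-\delta]$.*

*Proof.* Let $g=b_*\circ b$. With $w=1+u$, the function $\sqrt{g'}=3(15w-w^4)/49$ is strictly concave and equals $6/7$ at both endpoints. Thus $g(u)-u$ decreases, increases and decreases again. It has one interior zero $\xi$, and $g'(\xi)>1$. Orbits leave $\xi$ and approach $0$ or $1$ at exponential rates, so an iterate of $g$ works. ∎

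The next map gives mass about $\mu$ to each of $n$ consecutive scales. It puts the remaining mass on a set where samples carry almost no information. The proof is in Appendix A.4.

**Proposition 11.** *There is $C_1$ with the following property. For every integer $n\ge C_1$ and every $\mu\in[e^{-n/10},1/n]$, there is a composition $H$ of at most $Cn$ elementary layers such that, with $h=(H\circ\tau^{-1})'$ and $\mathcal B=[0,e^{-n/2}]$:*

- *(a) $h(t)\asymp\mu(1+t_+/n)^{-2}$ for $t\ge-n$.*
- *(b) $|\log h(t)-\log h(t')|\le C/t+C(t'-t)/n$ for $1\le t\le t'$.*
- *(c) Let $W,\widetilde W$ be compositions of at most $n/C_1$ elementary layers with $W'(0)=\widetilde W'(0)$. Then $\pi=(H\circ W)'$ and $\widetilde\pi=(H\circ\widetilde W)'$ satisfy $\pi(\mathcal B^c)\le C\mu n$, and $|\log(\pi/\widetilde\pi)|\le C\mu$ on $\mathcal B$.*

In Sections 5.2 and 5.3 we take $n$ to be a large multiple of an integer $M$, and the total depth is $\mathcal O(M)$. We then set $M=\lfloor c_0L\rfloor$ and $\mu=c_1/N$, with small constants $c_0,c_1$. The condition $L\le N\le e^{cL}$ places $\mu$ in the range of Proposition 11.

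### 5.2 The linear lower bound

Let $F_0=f_{1/2}\circ f_{1/2}$ and $F_1=f_{5/4}$. By (6), both translate $t$ by about $\lambda=\log(9/4)$ near $-\infty$. Near $+\infty$ they translate by different amounts, $\beta_0=1$ and $\beta_1=5/4$. For a large constant $K$ and $\sigma\in\{0,1\}^M$, put

$$W_\sigma=F_{\sigma_M}^K\circ\dots\circ F_{\sigma_1}^K,\qquad\pi_\sigma=(H\circ W_\sigma)' .$$

The derivative $W_\sigma'(0)$ does not depend on $\sigma$. Let $t_j=-jK\lambda$ and $I_j=\tau^{-1}([t_j,t_{j-1}])$. We show that the mass of $I_j$ reveals $\sigma_j$.

After the first $j$ factors $F^K_{\sigma_i}$, the point $t_j$ has moved to $\mathcal O(1)$, uniformly in $K,j,\sigma$. Indeed, while the orbit is negative, each step equals $\log(1+a)+\mathcal O(e^t)$, and the errors have a bounded sum. The main terms add up to exactly $-t_j$. So if the orbit becomes positive early, only $\mathcal O(1)$ steps remain.

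In particular, $t_{j-1}$ enters the $j$-th factor at $\mathcal O(1)$. Its $k$-th step within that factor equals $a+\mathcal O(1/k)$. After $j$ factors, the interval $[t_j,t_{j-1}]$ has therefore become

$$\big[\mathcal O(1),\,K\beta_{\sigma_j}+\mathcal O(\log K)\big].$$

By Lemma 9, the remaining factors change its length by $\mathcal O(\log K)$. For $j<M$, its final position lies in $[cK,CKM]$. By Proposition 11(a,b), $h$ is within $1\%$ of a constant $h_*\asymp\mu$ there, if $K$ and $n/(KM)$ are large. Enlarging $K$ if necessary, $\pi_\sigma(I_j)$ is within $2\%$ of $h_*K\beta_{\sigma_j}$. Consequently,

$$D_{\rm H}^2(\pi_\sigma,\pi_{\sigma'})\ge c\mu\,\#\{j<M:\sigma_j\ne\sigma_j'\}.$$

Next, $\pi_\sigma(u)=h(\overline{W_\sigma}(t))\,\overline{W_\sigma}'(t)/V(u)$. Lemma 9 and Proposition 11(a) give $\pi_\sigma\asymp\pi_{\sigma'}$ on $\mathcal B^c$. With Proposition 11(c), we get $D_1(\pi_\sigma\|\pi_{\sigma'})\le C\mu M$.

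The Varshamov–Gilbert bound provides $2^{(M-1)/8}$ words that differ pairwise in at least $(M-1)/8$ of their first $M-1$ letters. For small $c_1=N\mu$, Fano's method [17, Chapter 2] shows that the minimax $D_{\rm H}^2$ risk is at least $c\mu M\asymp L/N$. By (3), this proves the lower bounds in Theorem 1(1,2).

### 5.3 The quadratic lower bound

**Construction.** Let $d=2$, with coordinates $(u,v)$, and let $\delta=e^{-M}$. For $|\vartheta|\le\delta$, define

$$q_\vartheta(u,v)=f_1'(u)+\delta\big((2v-1)^2-\tfrac13\big)+\vartheta u(1-2v).$$

This is an SoS density, since it integrates to one and is at least $2-4u+3u^2-\delta u^2/4-\delta/3>0$ on $\mathbb R^2$. With $\omega(v)=\int_0^v((2s-1)^2-\frac13)\,ds$, its layer is

$$(u,v)\mapsto\Big(f_1(u),\;v+\frac{\delta \omega(v)+\vartheta uv(1-v)}{f_1'(u)}\Big).$$

Let $K$ be a large constant and $T=MK+2$. Given $\theta\in[0,\delta]^M$, apply $T$ such layers, numbered from $0$. Layer $jK$ has parameter $\theta_j$ and layer $jK+1$ has parameter $-\theta_j$, for $1\le j\le M$. All other parameters are zero. Finally, apply $H$ to the first coordinate and $Z_{\delta^2}$ to the second. Call the resulting density $\pi_\theta$. Its first marginal $(H\circ f_1^T)'$ does not depend on $\theta$.

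Let $(u_k,v_k)$ be the trajectory of a point. Since $|v_k-v_0|\le CT\delta$,

$$v_T=v_0+\delta \omega(v_0)\sum_{k<T}\frac1{f_1'(u_k)}+v_0(1-v_0)\sum_{j=1}^M\theta_j\chi(u_{jK})+\mathcal O(T^2\delta^2),\tag{7}$$

where $\chi=\psi-\psi\circ f_1$ and $\psi(u)=u/f_1'(u)$. For a sample from $\pi_\theta$, the variable $Z_{\delta^2}(v_T)$ is uniform given $u_0$. Therefore

$$\Pr\big(|v_T-\xi|>\delta^2\,\big|\,u_0\big)\le2\delta^2.\tag{8}$$

We have $\chi(u)\sim-u/2$ as $u\to0$, and $|\chi|\le CV\le C/(1+\tau^2)$. Fix a nontrivial compact interval $I_0\subset(0,1)$ on which $|\chi|\ge c_2>0$, and let $I_j=f_1^{-jK}(I_0)$. If $K$ is large, Lemma 9 gives

$$|\chi(u_{iK})|\ge c_2,\qquad\sum_{j\ne i}|\chi(u_{jK})|\le\frac C{K^2}\le\frac{c_2}2\qquad\text{for }u_0\in I_i.\tag{9}$$

In particular, $I_1,\dots,I_M$ are disjoint. Each interval $\tau(f_1^T(I_j))$ has length at least $c$ and lies in $[-n,n]$. By Proposition 11(a), each $I_j$ has marginal mass at least $c\mu$.

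Now take the $\theta_j$ independent and uniform on $\delta^{3/2}\mathbb Z\cap[0,\delta]$. Each has entropy at least $M/2$. Let $X_1,X_2,\dots$ be samples from $\pi_\theta$. The Bayes KL risk with $k$ samples equals the conditional mutual information

$$e_k=I(\theta;X_{k+1}\mid X_1,\dots,X_k),$$

see [18]. The sequence $e_k$ is nonincreasing, because the samples are exchangeable and conditioning reduces entropy. Also $R_1(N,L)\ge e_N$.

**One sample carries little information.** The conditional density $\pi_\theta(v|u)$ is a product of $\mathcal O(M)$ smooth factors bounded above and below. Its logarithm is thus $\mathcal O(M)$. By the chain rule, this logarithm is $e^{CM}$-Lipschitz in the products $\vartheta_ku_k$, which are its only dependence on $\theta$. For $u\in\mathcal B$ we have $u_k\le2^Te^{-n/2}$. If $n/M$ is large, it follows that $|\log(\pi_\theta/\pi_0)|\le e^{-n/4}\le\mu$ for $u\in\mathcal B$. Since $\mathcal B^c$ has mass at most $C\mu n$,

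$$e_0\le\max_\theta D_1(\pi_\theta\|\pi_0)\le C\mu M^2.\tag{10}$$

**A sample of size $k_*=\lceil1/\mu\rceil$ carries much information.** Let $\mathcal J$ be the set of $j$ such that $I_j$ contains the first coordinate of some sample. Then $\mathbb E|\mathcal J|\ge cM$. Condition on all first coordinates and on $(\theta_j)_{j\notin\mathcal J}$. The remaining $\theta_j$ are still independent and uniform.

Choose one sample in each occupied interval. By (8), with probability at least $1-2M\delta^2$, all chosen samples satisfy $|v_T-\xi|\le\delta^2$, and hence $v_0(1-v_0)\geq c$. Equation (7) then gives a linear system for $(\theta_j)_{j\in\mathcal J}$ with errors $\mathcal O(T^2\delta^2)$. By (9), the matrix of values of $\chi$ is diagonally dominant, and its inverse has $\ell_\infty$ operator norm at most $2/c_2$. Since $T^2\delta^2=o(\delta^{3/2})$, rounding recovers these $\theta_j$ exactly.

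By Fano's inequality, the conditional information is at least $|\mathcal J|M/4-\log2$. The chain rule gives

$$\sum_{k<k_*}e_k=I(\theta;X_1,\dots,X_{k_*})\ge cM^2.\tag{11}$$

Monotonicity, (10) and (11) yield

$$cM^2\le Ne_0+k_*e_N\le CN\mu M^2+2e_N/\mu .$$

These constants do not depend on $\mu$. For small $c_1=N\mu$, we obtain $e_N\ge c\mu M^2\asymp L^2/N$. This proves the lower bound in Theorem 1(3).

**Remark 2 (Metric entropy).** Take $N=L$, so that $\mu\asymp1/L$. For distinct grid points $\theta,\theta'$, choose $i$ maximizing $|\theta_i-\theta_i'|$. By (7)–(9), the two conditional densities concentrate on disjoint sets for every $u\in I_i$. Thus $\mathcal P_L$ contains $e^{cL^2}$ densities with pairwise $D_{\rm H}^2\ge c/L$. Bounds based on its global Hellinger or bracketing entropy therefore cannot give Theorem 6.

### 5.4 The exponential lower bound

Let $d=1$ and $\alpha>1$. For small $\delta$, take $n=\lceil C\log(1/\delta)\rceil$ and $\mu=\delta^{(\alpha-1)/(2\alpha)}$. Define

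$$\pi_a=(H\circ Z_\delta\circ s_a)',\qquad E_a=s_a^{-1}([\xi-\delta,\xi+\delta]).$$

Proposition 11(a) gives $\pi_a(E_a)\ge c\mu$. A point of $E_a\cap E_{a'}$ is bounded away from $0$ and $1$, and satisfies $|a-a'|u^2(1-u)\le2\delta$. We can therefore choose $J\ge c/\delta$ values of $a$ for which the $E_a$ are disjoint.

Since $s_a'(0)=1$, Proposition 11(c) bounds the total variation distance between $\pi_a$ and $\pi_0$ by $C\mu n$. If $N\le c/(\mu n)$, their $N$-fold products are within $1/4$ of each other.

Every density $\widehat\pi$ satisfies $\widehat\pi(E_a)\le4/J$ for at least three quarters of the chosen values. So, for some $a$, this event has probability at least $3/4$ under $\pi_0$, and at least $1/2$ under $\pi_a$. On this event, Hölder's inequality gives

$$\int\pi_a^\alpha\widehat\pi^{1-\alpha}\ge\pi_a(E_a)^\alpha\,\widehat\pi(E_a)^{1-\alpha}\ge c\,\delta^{-(\alpha-1)/2}.$$

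The depth is $\mathcal O(\log(1/\delta))$. Taking $\delta=e^{-c_0L}$ and using (5) proves Theorem 1(4). This completes the proof of Theorem 1. ∎

## 6 Conclusion and outlook

The parameter $\alpha$ decides whether the sample complexity of sequential SoS densities is linear, quadratic or exponential in the depth. In particular, let $d\ge2$ and $L\log^5L\ll N\ll L^2$. Then the model can be learned accurately in Hellinger distance, while every estimator has a large excess test log-loss on some target in the model.

The estimator of Theorem 6 is not claimed to be efficient, and we do not know whether layerwise semidefinite programming attains its rate. We have not optimized the logarithms, tracked the dependence on $d$ and $p$, or treated $\alpha\le0$. Finally, Theorem 5 uses a common variable ordering. It is open whether the rotated lazy maps of [1] admit a subquadratic bound.

## Appendix A Proofs

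### A.1 Proof of Proposition 2

Norms on polynomials of bounded degree are equivalent. Hence SoS densities are bounded in $C^1$, and $q(x)\le Cq_{\le i}(x_{\le i})$ for every $i$. The first fact gives $\pi\le C^L$.

Let $\varepsilon=|x-\widetilde x|+\max_\ell\|q_\ell-\widetilde q_\ell\|_\infty$. If $q_1(x)$ or $\widetilde q_1(\widetilde x)$ vanishes, both are at most $C\varepsilon$, and the claim follows. Otherwise, write the $i$-th components of the two first layers as $n/m$ and $\widetilde n/\widetilde m$. Since $0\le\widetilde n/\widetilde m\le1$,

$$\Big|\frac nm-\frac{\widetilde n}{\widetilde m}\Big|\le\frac{|n-\widetilde n|+|m-\widetilde m|}m\le\frac{C\varepsilon}{q_1(x)} .$$

Now write $\pi=q_1\cdot(\rho\circ\mathcal S_{q_1})$ with $\rho\in\mathcal P_{L-1}$, and similarly for $\widetilde\pi$. The factor $q_1(x)$ cancels the denominator above. The Lipschitz constants thus satisfy $\Lambda_L\le C^L+C\Lambda_{L-1}$, and induction concludes the proof. ∎

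### A.2 Proof of Proposition 4

**Step 1: roots.** Fix integers $D,R$. We claim that $\mathcal O(\log B)$ rounds of size $B^{\mathcal O(1)}$ compute, from a nonzero real polynomial $g$ of degree at most $D$, a list containing a point within $2^{-B}$ of each complex root $\zeta$ with $|\zeta|\le R$. Complex numbers are stored as pairs of reals. Results of this kind are due to Renegar [19], and we include a short proof.

Argue by induction on $D$. Constant polynomials have no roots. Otherwise, compute a list for $g'$ with radius $R+1$ and accuracy $2^{-B-1}$, and add $0$ to it. Let $\varrho$ be the distance from $\zeta$ to the roots of $g'$, capped at $1$. If $\varrho\le2^{-B-1}$, this list already approximates $\zeta$.

If not, some listed $z$ lies within $(R+2)\varrho$ of $\zeta$. For a large constant $K$, one of the points

$$z+2^{-j}\frac{k+\mathrm ik'}K,\qquad0\le j\le B+1,\quad|k|,|k'|\le2(R+2)K,$$

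lies within $\varrho/K$ of $\zeta$. Factoring $g'$ shows that $e\mapsto g(\zeta+\varrho e)/(\varrho g'(\zeta))$ has uniformly bounded second derivative on the unit disc. Newton's method from that point therefore converges quadratically. Run $\mathcal O(\log B)$ Newton steps from all these points, skipping steps with zero denominator, and append the results to the list.

**Step 2: grids.** For $r<L$, let $\varrho_r(y)$ be the distance from $y$ to the complex roots of $f_{r+1}'$, capped at $1$. Put $\varrho_L=1$. The coefficients of $f_{r+1}'$ are bounded and $f_{r+1}'\ge2^{-B}$ on $[0,1]$, so $\varrho_r\ge c2^{-B}$ there.

From now on let $K=K_0L$, with $K_0$ a large constant. We compute grids $\Gamma_r\subset[0,1]$ of size $(LB)^C$ such that

$$\operatorname{dist}(y,\Gamma_r)\le\varrho_r(y)/K\qquad\text{for all }y\in[0,1].\tag{12}$$

To do so, approximate the roots of $f_{r+1}'$ of modulus at most $2$ to accuracy $c2^{-B}$. Let $z$ range over the real parts of the listed points and $0$. Take the points $z+k2^{-j}/K$ with $|k|\le4K$ and $0\le j\le B+C$, clipped to $[0,1]$. If $2^{-j}\le\varrho_r(y)<2^{1-j}$, some $z$ is within $4\cdot2^{-j}$ of $y$. This gives (12).

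**Step 3: tables.** Let $\varepsilon=2^{-C'LB}$, with $C'$ large. An *$\varepsilon$-orbit* on an integer interval $[s,t]$ is a sequence $y_s,\dots,y_t\in[0,1]$ with residuals $|f_r(y_{r-1})-y_r|\le\varepsilon$. It is *pinned* at $(r,y)$ if $y_r=y$. The maps $f_r$ and their inverses are $C2^B$-Lipschitz. Hence an $\varepsilon$-orbit lies within $(C2^B)^L\varepsilon$ of the exact orbit with the same pin.

A *table* for $[s,t]$ lists one $\varepsilon$-orbit pinned at $(r,\gamma)$, for each $r\in[s,t]$ and each $\gamma\in\Gamma_r$.

*Claim.* Given a table, an index $r_0\in[s,t]$ and any $y\in[0,1]$, an $\varepsilon$-orbit pinned at $(r_0,y)$ can be computed in $\mathcal O(\log(LB))$ rounds of size $(LB)^C$.

Starting from every entry of the table, perform $\mathcal O(\log(LB))$ Newton steps

$$y^{\rm new}_{r_0}=y,\qquad y^{\rm new}_r=f_r(y_{r-1})+f_r'(y_{r-1})(y^{\rm new}_{r-1}-y_{r-1})\quad(s<r\le t),\tag{13}$$

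each followed by clipping to $[0,1]$. The linear system (13) is solved forwards and backwards from $r_0$. Its solution is a rational function of degree $L^{\mathcal O(1)}$ with positive denominators, so it takes one round. At the end, select the candidate with the smallest sum of squared residuals. It suffices to show that this sum is at most $\varepsilon^2$ for one candidate.

Let $y^*$ be the exact orbit pinned at $(r_0,y)$. Choose positive weights with $w_r=f_r'(y^*_{r-1})w_{r-1}$. Normalize them so that $w_r\le\varrho_r(y_r^*)$ for all $r\in[s,t]$, with equality at some index $r_1$. Then

$$(C2^B)^{-L-1}\le w_r\le1 .$$

In the variables $e_r=(y_r-y_r^*)/w_r$, the map $f_r$ becomes $e\mapsto e+g_r(e)$, where $g_r(0)=0$ and

$$1+g_r'(e)=\prod_{\zeta}\Big(1+\frac{w_{r-1}e}{y^*_{r-1}-\zeta}\Big).$$

The product runs over the roots of $f_r'$. By the choice of weights, $g_r'(0)=0$ and $|g_r''|\le C$ on $[-1,1]$.

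By (12), some $\gamma\in\Gamma_{r_1}$ satisfies $|\gamma-y^*_{r_1}|\le w_{r_1}/K$. Follow the exact orbit pinned at $(r_1,\gamma)$. The rescaled maps are increasing on their domains and have derivative $1+\mathcal O(1/K)$ on $|e|\le4/K$. While $|e_r|\le2/K$, a step in either direction therefore multiplies $|e_r|$ by at most $1+C/K$. For large $K_0$, we get $|e_r|\le2/K$ throughout. For large $C'$, the corresponding table entry satisfies $\|e\|_\infty\le3/K$.

In the rescaled variables, (13) reads

$$e_{r_0}^{\rm new}=0,\qquad e_r^{\rm new}=\big(1+g_r'(e_{r-1})\big)e_{r-1}^{\rm new}+\mathcal O(e_{r-1}^2).$$

If $\|e\|_\infty\le3/K$, products of up to $L$ of these multipliers, or of their inverses, are bounded. Thus $\|e^{\rm new}\|_\infty\le CL\|e\|_\infty^2$. Clipping does not increase the error. Choose $K_0$ so that $3CL/K\le1/2$. After $k$ steps, the residuals from this entry are at most $C2^{-2^k}$, which proves the claim.

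**Step 4: merging.** A table for $[r,r+1]$ is obtained by evaluating $f_{r+1}$ on $\Gamma_r$ and solving $f_{r+1}(y)=\gamma$ for $\gamma\in\Gamma_{r+1}$. For the latter, use Step 1 with accuracy $c\varepsilon$, take real parts, clip, and select the smallest residual.

Given tables for $[s,r]$ and $[r,t]$, continue each entry across the other interval by applying the claim to its value at time $r$. The two pieces agree exactly at $r$, so their concatenation is an $\varepsilon$-orbit with the same $\varepsilon$. This gives a table for $[s,t]$.

After $\lceil\log_2L\rceil$ levels of parallel merging, we have a table for $[0,L]$. A last application of the claim, with pin $(0,y_0)$, gives the output. ∎

### A.3 Proof of Proposition 8

Discard the points with $\pi(x_i)\delta_i\le1$. If at most one remains, use $\pi\le C_0^L$. Otherwise label the remaining points $x_1<\dots<x_k$ and set $x_{k+1}=x_1$. For an increasing map $F$, define

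$$\Psi(F;x)=\sum_{i=1}^k\Big[\log F'(x_i)-\log\frac{F(x_{i+1})-F(x_i)}{x_{i+1}-x_i}\Big].$$

If $F$ is the distribution function of $\pi$, then $\sum_i\log(\pi(x_i)\delta_i)\le\Psi(F;x)$, because $\delta_i\le|x_{i+1}-x_i|$ and $0\le F\le1$. Moreover,

$$\Psi(G\circ F;x)=\Psi(G;F(x))+\Psi(F;x).$$

It therefore suffices to prove $\Psi(f;x)\le C$ for one layer $f$ with all $f'(x_i)>0$.

Let $J_i$ be the interval between $x_i$ and $x_{i+1}$. Jensen's inequality and the factorization of $f'$ give

$$\Psi(f;x)\le\sum_\zeta\sum_{i=1}^k\Big[\frac{l_\zeta(x_i)+l_\zeta(x_{i+1})}2-\frac1{|J_i|}\int_{J_i}l_\zeta\Big],\qquad l_\zeta(x)=\log|x-\zeta|,$$

where $\zeta$ runs over the at most $2p$ roots of $f'$.

Each bracket is bounded above by an absolute constant. Indeed, after rescaling $J_i$ to $[0,1]$, the quantity $\max l_\zeta-\int_0^1l_\zeta$ is continuous in $\zeta$ and tends to zero at infinity.

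The function $l_\zeta$ is concave on each side of $I=[\operatorname{Re}\zeta-|\operatorname{Im}\zeta|,\operatorname{Re}\zeta+|\operatorname{Im}\zeta|]$. Intervals on either side thus contribute at most $0$. If $\zeta$ is not real, the variation of $l_\zeta$ on $I$ is $\log2$, so the intervals $J_i\subset I$ with $i<k$ contribute at most $\log2$ in total. Only $J_k$ and at most two other intervals remain. Hence $\Psi(f;x)\le C$. ∎

### A.4 Proof of Proposition 11

By Lemma 9, some iterate $F$ of $f_1$, with $\mathcal O(n)$ layers, satisfies $2n\le\overline F(t)-t\le Cn$. Since $b'(1)=12/7$ and $b_*'(1)=3/7$, some iterate $G$ of $b$ or of $b_*$, with $\mathcal O(n)$ layers, satisfies $\kappa:=G'(1)\asymp\mu n^2$. Put $H=G\circ F$. With $v=F(\tau^{-1}(t))$,

$$h(t)=G'(v)\,V(v)\,\overline F'(t).\tag{14}$$

If $G$ is an iterate of $b$, the chain rule gives $|(\log G')'|\le C\kappa\le Cn$ on $[0,1]$. If $G=b_*^j$, it gives the bound $C(12/7)^j\le C/\kappa$ on $[0,1]$, and the bound $C$ on the neighbourhood of $1$ where $b_*'\le1/2$. In both cases, (14) and Lemma 9 imply

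$$|(\log h)'|\le C/\mu\quad\text{on }\mathbb R.\tag{15}$$

For $t\ge-n$ we have $1-v\asymp1/(n+t_+)$. On this range $|(\log G')'|\le Cn$, so $G'(v)\asymp\kappa$, and (14) gives (a). Also $dv/dt\asymp V(v)\le C/n^2$ and $|V'(v)|\le C/n$. The $t$-derivative of $\log(G'(v)V(v))$ is therefore $\mathcal O(1/n)$. Together with $|\log\overline F'(t)|\le C/t$, this gives (b).

For (c), choose $C_1$ so large that $W'$, $1/W'$ and $|(\log W')'|$ are all at most $e^{n/10}$, and likewise for $\widetilde W$. Then $W(e^{-n/2})\ge e^{-3n/5}$. Since $\tau(u)\geq\log u$, part (a) gives

$$\pi(\mathcal B^c)\le\int_{-n}^\infty h\le C\mu n .$$

On $\mathcal B$ we have $W(u)\le e^{-2n/5}$, and both $W'(u)$ and $W(u)/u$ equal $W'(0)(1+\mathcal O(e^{-2n/5}))$. The same holds for $\widetilde W$. Replacing $W$ by $\widetilde W$ thus changes $\tau(W)$ and $\log(W'/V(W))$ by $\mathcal O(e^{-2n/5})$. Finally $\pi=h(\tau(W))\,W'/V(W)$, so (15) gives

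$$|\log(\pi/\widetilde\pi)|\le Ce^{-2n/5}/\mu\le C\mu\quad\text{on }\mathcal B .\qquad∎$$

## References

[1] B. Zanger, O. Zahm, T. Cui, M. Schreiber. Sequential transport maps using SoS density estimation and α-divergences. arXiv:2402.17943 (2024).

[2] T. Cui, S. Dolgov. Deep composition of tensor-trains using squared inverse Rosenblatt transports. *Found. Comput. Math.* 22 (2022).

[3] S. Wang, Y. Marzouk. On minimax density estimation via measure transport. arXiv:2207.10231 (2022).

[4] N. J. Irons, M. Scetbon, S. Pal, Z. Harchaoui. Triangular flows for generative modeling: statistical consistency, smoothness classes, and fast rates. *AISTATS* (2022).

[5] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18 (1995).

[6] P. Koiran, E. D. Sontag. Neural networks with quadratic VC dimension. *J. Comput. Syst. Sci.* 54 (1997).

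[7] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20 (2019).

[8] C. L. Alonso, J. L. Montaña. Vapnik–Chervonenkis dimension of parallel arithmetic computations. *Algorithmic Learning Theory* (2007).

[9] J. Nievergelt. Parallel methods for integrating ordinary differential equations. *Commun. ACM* 7 (1964).

[10] A. Bellen, M. Zennaro. Parallel algorithms for initial-value problems for difference and differential equations. *J. Comput. Appl. Math.* 25 (1989).

[11] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817 (2025).

[12] Y. Baraud, L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46 (2018). arXiv:1605.05051.

[13] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT* (2015).

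[14] D. Yarotsky, A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS* (2020).

[15] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27 (1999).

[16] W. de Melo, S. van Strien. *One-Dimensional Dynamics*. Springer (1993).

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer (2009).

[18] D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25 (1997).

[19] J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity* 3 (1987).
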